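# The Critical Step Size and the Exact Convergence Rate of TANGO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollivier proved that his algorithm TANGO follows the natural gradient flow within $O(\sqrt\delta)$ as the learning rate $\delta$ tends to $0$, if the fixed inner step size $\gamma$ satisfies a mean-square condition. We show that convergence is governed by first moments instead. There is a critical value of $\gamma$ below which TANGO converges to the natural gradient trajectory, using no moments beyond those that define the natural gradient. Above this value, convergence fails for every nondegenerate model.

Under additional regularity, we find the order of the error for every subcritical $\gamma$, with upper and lower bounds matching up to constants. It is determined by a tail index that varies along the trajectory, and its exponent can lie anywhere in $(0,1/2]$.

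---

Consider a model $p_\theta(y|x)$ with parameter $\theta\in\mathbb R^d$, trained on a data distribution $\mathcal D$ with the loss $\ell(y|x)=-\ln p_\theta(y|x)$. We study the following algorithm from [Oll17], run with a constant learning rate $\delta$.

**Definition 1 (TANGO).** *Fix $\gamma>0$ and $v_0=0$. At step $k$, draw $(x_k,y_k)\sim\mathcal D$ and $\tilde y_k\sim p_{\theta_{k-1}}(\cdot|x_k)$. Let $g_k$ and $\tilde g_k$ be the gradients of $\ell(y_k|x_k)$ and $\ell(\tilde y_k|x_k)$ at $\theta_{k-1}$, and put*
$$v_k=(1-\delta)(\mathrm{Id}-\gamma\tilde g_k\tilde g_k^\top)v_{k-1}+\gamma g_k,\qquad \theta_k=\theta_{k-1}-\delta v_k.\tag1$$

Its target is the natural gradient flow [Ama98],
$$\frac{d\theta^t}{dt}=-J(\theta^t)^{-1}\,\mathbb E g,\qquad \theta^0=\theta_0,\tag2$$
where $J=\mathbb E\tilde g\tilde g^\top$ is the Fisher matrix. Fix a horizon $T>0$, let $n=\lfloor T/\delta\rfloor$, and define the error
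$$\mathcal E=\max_{k\le n}|\theta_k-\theta^{k\delta}|.$$

Theorems 3 and 5 of [Oll17] give $\mathcal E=O(\sqrt\delta)$ in probability. They assume globally bounded second moments for $g$ and fourth moments for $\tilde g$. They also require $\gamma\le1/R^2$, where $\mathbb E[|\tilde g|^2\tilde g\tilde g^\top]\preccurlyeq R^2J$.

We describe what happens for all values of $\gamma$ but one. There are two thresholds $\gamma_2^*\le\gamma_1^*$, with $\gamma_2^*\ge2/R^2$ whenever such an $R^2$ exists. Under the assumptions of Theorem 3:

1. For $\gamma<\gamma_2^*$, the error has order exactly $\sqrt\delta$.
2. For $\gamma_2^*<\gamma<\gamma_1^*$, TANGO still converges to the natural gradient. The error is $\delta^{1-1/\alpha_*+o(1)}$, where $\alpha_*\in(1,2)$ is the smallest tail index met along the trajectory. A single formula gives the exact order, including logarithms, for all $\gamma<\gamma_1^*$.
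3. For $\gamma>\gamma_1^*$, the error stays above a positive constant with probability tending to $1$.

Here is the heuristic picture. With $\theta$ frozen, $v$ follows a random affine recursion. Its stationary law typically has a power tail of some index $\alpha$, even when the gradients are bounded. Time averages of $v$ should approach $J^{-1}\mathbb Eg$ when this law has a mean, that is, when $\alpha>1$. Over $1/\delta$ steps the largest velocity is about $\delta^{-1/\alpha}$, and it moves $\theta$ by $\delta^{1-1/\alpha}$. In TANGO, however, $\alpha$ depends on $\theta$, which is itself driven by these large velocities.

**Related work.** The closest result is that of [Oll17], from which we borrow the corrected variable $z_k$ in Proposition 4. Its condition on $\gamma$ comes from averaged least-squares SGD [BM13]. For that problem the mean-square threshold is studied in [DB15].

Limit theorems for two-timescale algorithms, such as [MP06, HLLZ24], let both step sizes vanish. For constant step sizes and bounded iterates, [LBG26] obtain a mean-square error $O(\gamma+\delta^2/\gamma^2)$, which does not vanish at fixed $\gamma$. One can also regard $v$ as state-dependent Markov noise. The ODE method [KY03] then identifies the limit, given integrability of that noise. Our convergence statement belongs to this tradition, but the method provides neither a threshold nor lower bounds.

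Power tails of affine recursions with i.i.d. coefficients are due to Kesten and Goldie [Kes73, Gol91]. Their partial sums fluctuate at scale $n^{1/\alpha}$, $\sqrt{n\ln n}$ or $\sqrt n$ [GGL15]. This theory was applied to SGD in [GSZ21, HM21, DM24]. In particular, for a class of rotation-invariant laws, [DM24] show that a unique step size has tail index $1$. Thus our exponents are the known ones when the law of the gradients does not depend on $\theta$. The order $1-1/\alpha$ also occurs in slow–fast equations driven by an external $\alpha$-stable noise [SXX22].

Our contribution is the coupled system, with feedback and a moving tail index. This needs two-sided tail estimates that are uniform in $\theta$ and survive adapted perturbations. We obtain them from Lyapunov functions built on invariant norms in the sense of Barabanov and Protasov [Pro08]. No invertibility, density or non-lattice assumption is used.

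**Discussion and shortcomings.** The value $\gamma=\gamma_1^*$ is not covered. For the general recursion (5) below, with $d=1$ and $\omega=1$, both outcomes occur there.

- If $\gamma\hat A=2$ and $\hat F$ is a fair random sign, then $(-1)^kv_k$ is a random walk and $2\sum_{j\le k}v_j=v_k+\gamma\sum_{j\le k}\hat F_j$. So $\mathcal E\to0$.
- If $\gamma\hat A$ is uniform on $\{1,3\}$ and $\gamma\hat F=1$, the multipliers of $v$ are $0$ and $-2$. With probability bounded below, some $0$ is followed by $\lfloor\log_2n\rfloor$ factors $-2$. This creates a velocity of order $1/\delta$, so $\mathcal E\not\to0$.

All results are for fixed $T$ and $d$, and the constants are not explicit. Failure above $\gamma_1^*$ concerns the trajectory as a whole: we do not describe what happens after the algorithm leaves it. The window between $\gamma_2^*$ and $\gamma_1^*$ can be narrow or empty.

**Remarks on the choice of $\gamma$.** For the model $\mathcal N(\theta,1)$, the gradient $\tilde g$ is a standard Gaussian $Z$, and [Oll17] allows $\gamma\le1/3$. Here $\gamma_2^*=2/3$, and $\gamma_1^*$ is the positive solution of $\mathbb E|1-\gamma Z^2|=1$. It exceeds $1$, because $\mathbb E|1-Z^2|=\sqrt{8/(\pi e)}<1$. Between the two thresholds, the tail index takes every value in $(1,2)$.

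If $\tilde g$ has no fourth moment, then no $R^2$ exists, yet $\gamma_1^*$ is positive. An explicit sufficient condition for convergence is that, along the trajectory,
$$3\,\mathbb E\big[|\tilde g|^2\,;\ \gamma|\tilde g|^2>1\big]<\lambda_{\min}(J).$$
Indeed, every unit vector $u$ satisfies
$$|(\mathrm{Id}-\gamma\tilde g\tilde g^\top)u|\le1-\tfrac\gamma2(\tilde g^\top u)^2+\tfrac32\gamma|\tilde g|^2\mathbf 1_{\gamma|\tilde g|^2>1},$$
which gives the contraction required in Theorem 5 with $p=1$. In particular, the bound $\gamma\le\mathbb E|\tilde g|^2/\mathbb E|\tilde g|^4$ of [Oll17] is not necessary for convergence.

**Stability of the velocity at a fixed parameter.** Let $\mu_\theta$ be the law of $(\hat A,\hat F)=(\tilde g\tilde g^\top,g)$ at $\theta$. Let $A(\theta)$ and $F(\theta)$ be the two means, and set $h=A^{-1}F$, so that (2) reads $\dot\theta=-h(\theta)$. We use $|\cdot|$ for Euclidean and operator norms.

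Let $\Pi_m$ be a product of $m$ independent copies of $M=\mathrm{Id}-\gamma\hat A$. For $p\ge1$, define
$$\rho_p=\lim_m(\mathbb E|\Pi_m|^p)^{1/(mp)}=\inf_m(\mathbb E|\Pi_m|^p)^{1/(mp)},\qquad \gamma_p(\theta)=\sup\{\gamma>0:\rho_p<1\}.\tag3$$
By Hölder's inequality, $\rho_p$ is nondecreasing and $\rho_p^p$ is log-convex in $p$. Since $\mathbb E\Pi_m=(\mathrm{Id}-\gamma A)^m$, we also have $\rho_1\ge|\mathrm{Id}-\gamma A|$.

**Proposition 2.** *Let $\hat A$ be a random symmetric matrix with positive definite mean and $\mathbb E|\hat A|^p<\infty$. Then $0<\gamma_p<\infty$. Moreover, $\rho_p<1$ for $0<\gamma<\gamma_p$, and $\rho_p>1$ for $\gamma>\gamma_p$.*

The proof, in the Appendix, rests on a maximum principle for separately convex functions.

**Exact convergence of TANGO to the natural gradient.** Throughout, we assume that (2) has a solution on $[0,T]$, with image $\Gamma$. We also assume that, in a neighborhood of $\Gamma$, the functions $A$ and $F$ are Lipschitz and $A$ is positive definite. Set
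$$\gamma_p^*=\inf_{\theta\in\Gamma}\gamma_p(\theta).$$

Condition $(\mathrm W_p)$ means that, near $\Gamma$, the law $\mu_\theta$ has finite $p$-th moments and is continuous in $\theta$ for the Wasserstein distance $W_p$. The moments involved in $(\mathrm W_1)$ are just $\mathbb E|g|$ and $\mathbb E|\tilde g|^2$. Under $(\mathrm W_q)$, formula (3) makes $\rho_p$ upper semicontinuous in $(\theta,p)$ for $p\in[1,q]$. By compactness and Proposition 2, it follows that $0<\gamma_p^*<\infty$.

Call $\theta$ *nondegenerate* if the following hold under $\mu_\theta$.

- $\hat A$ is *irreducible*: no subspace other than $\{0\}$ and $\mathbb R^d$ is almost surely invariant.
- $\hat A\,h(\theta)\ne\hat F$ with positive probability.

For TANGO, the first condition says that $\tilde g$ is not confined to $V\cup V^\perp$ for a nontrivial proper subspace $V$. The second can fail only if $g$ and $\tilde g\tilde g^\top h$ are both functions of the input alone. Lower bounds need some such condition: if $g=0$, then $v=0$ for every $\gamma$.

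**Theorem 3.** *Assume $(\mathrm W_1)$, fix $\gamma$, and let $\delta\to0$.*

*(i) If $\gamma<\gamma_1^*$, then $\mathcal E\to0$ in probability. If $(\mathrm W_p)$ holds for some $p\in(1,2]$ and $\gamma<\gamma_p^*$, then $\mathbb E\min(\mathcal E,1)=O(\delta^{1-1/p})$.*

*(ii) If $\gamma>\gamma_1^*$ and all points of $\Gamma$ are nondegenerate, there is $c>0$ such that $\Pr(\mathcal E\le c)\le\exp(-\delta^{-c})$ for small $\delta$.*

*(iii) Suppose that $\gamma<\gamma_1^*$ and all points of $\Gamma$ are nondegenerate. Suppose also that $(\mathrm W_q)$ holds for some $q\in(2,3]$, with $\theta\mapsto\mu_\theta$ Hölder continuous. Put*
$$\alpha(t)=\sup\{p\in[1,q]:\rho_p(\theta^t)<1\},\qquad \psi_a(b)=1+2\int_1^bu^{1-a}\,du,$$
*and let $b=b_\delta\ge1$ be the unique solution of*
$$\delta b^2=\int_0^T\psi_{\alpha(t)}(b)\,dt.\tag4$$
*Then $\mathcal E$ has exact order $\delta b_\delta$: there is $C$ such that, for all $K\ge1$,*
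$$\liminf_{\delta\to0}\Pr\big(\delta b_\delta/K\le\mathcal E\le K\delta b_\delta\big)\ge1-C/\sqrt K.$$
*If $h$ is $C^1$, this order is also attained at the final time: $\liminf\Pr(|\theta_n-\theta^T|\ge c\,\delta b_\delta)>0$ for some $c>0$.*

The continuity assumption in (iii) holds, for instance, for a finite dataset and a positive $C^2$ model with finitely many labels.

Lemma 8 shows that $\alpha$ is continuous, with minimum $\alpha_*>1$. It also gives $\alpha_*>2$ for $\gamma<\gamma_2^*$, and $\alpha_*<2$ for $\gamma>\gamma_2^*$. Estimating the integral in (4) yields $\delta b_\delta=\delta^{1-1/\min(\alpha_*,2)+o(1)}$. Some exact orders are:

| Tail index along the trajectory | Order of $\mathcal E$ |
|---|---|
| $\alpha_*>2$ | $\sqrt\delta$ |
| $\alpha(t)-2\asymp\lvert t-t_*\rvert$ | $\sqrt{\delta\ln\ln(1/\delta)}$ |
| $\alpha\equiv2$ | $\sqrt{\delta\ln(1/\delta)}$ |
| $\alpha(t)-\alpha_*\asymp\lvert t-t_*\rvert^j$, with $\alpha_*<2$ | $\delta^{1-1/\alpha_*}(\ln(1/\delta))^{-1/(j\alpha_*)}$ |
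| $\alpha\equiv\alpha_*<2$ | $\delta^{1-1/\alpha_*}$ |

We prove the theorem for the more general recursion
$$v_k=M_kv_{k-1}+f_k,\qquad\theta_k=\theta_{k-1}-\delta v_k,\qquad M_k=\omega(\mathrm{Id}-\gamma\hat A_k),\quad f_k=\gamma\hat F_k.\tag5$$
Here $v_0=0$, the matrices $\hat A_k$ are symmetric, and $\omega$ is $1$ or $1-\delta$. Write $\mathbb E_k$ for expectation given the past $\mathcal F_k$. We assume $\mathbb E_{k-1}\hat A_k=A(\theta_{k-1})$ and $\mathbb E_{k-1}\hat F_k=F(\theta_{k-1})$. In Theorem 3, the whole conditional law of $(\hat A_k,\hat F_k)$ is $\mu_{\theta_{k-1}}$. Proposition 4 and Theorem 5 do not require this.

From now on, $x$ and $y$ are vectors and $\langle x\rangle=1+|x|$. Positive constants $c,C$ may change from line to line and do not depend on $\delta$, which is taken small.

For a martingale $(X_k)_{k\le n}$ in $\mathbb R^d$ with $X_0=0$, put $X^*=\max_k|X_k|$ and $[X]=\sum_k|X_k-X_{k-1}|^2$. We use three inequalities of Burkholder and Davis [Bur73], valid for $p\ge1$ and $\lambda>0$:
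$$\mathbb E(X^*)^p\le C\,\mathbb E\big([X]^{p/2}\big),\qquad \lambda\Pr([X]>\lambda^2)\le C\,\mathbb E|X_n|,\qquad \mathbb E\big([X]\mathbf 1_{X^*\le\lambda}\big)\le2\lambda\,\mathbb EX^*.\tag6$$
The short proof of the last one is recalled in the Appendix.

The first step bounds the error by the $\ell^2$ norm of the velocities. Let $e_k=\theta_k-\theta^{k\delta}$. For $r$ at most a small fixed $r_0\le1$, set
$$\tau=\min\{k:|e_k|>r\}\wedge n,\qquad Q^2=\sum_{k\le\tau}\langle v_k\rangle^2.$$

**Proposition 4.** *We have $\mathbb E\min(\mathcal E,r)\le C\delta\,\mathbb EQ$, with $C$ independent of $r$.*

**Proof.** We may assume $\mathbb EQ<\infty$. For $k\le\tau$, define
$$B_k=(1-\omega)\mathrm{Id}+\omega\gamma A(\theta_{k-1}),\qquad h_k=\gamma B_k^{-1}F(\theta_{k-1}),\qquad D_k=v_k-\mathbb E_{k-1}v_k.$$
Both $B_k^{-1}$ and $h_k$ are bounded Lipschitz functions of $\theta_{k-1}$, and $h_k=h(\theta_{k-1})+O(\delta)$. The update of $v$ becomes
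$$v_k-h_k=(\mathrm{Id}-B_k)(v_{k-1}-h_k)+D_k.\tag7$$
Following [Oll17], let $z_k=\theta_{k-1}-\delta B_k^{-1}v_k$, with $\theta_{-1}=\theta_0$. Then
$$z_k-z_{k-1}=-\delta h_k-\delta B_k^{-1}D_k-\delta(B_k^{-1}-B_{k-1}^{-1})v_{k-1}.$$
The last term is $O(\delta^2|v_{k-1}|^2)$, and $\theta_k-z_k=O(\delta|v_k|)$.

Sum over the steps and subtract $\theta^{k\delta}=\theta_0-\delta\sum_{j<k}h(\theta^{j\delta})+O(\delta)$. In terms of the martingale $X_k=\sum_{1\le j\le k\wedge\tau}B_j^{-1}D_j$, we get for $k\le\tau$
$$e_k=-\delta\sum_{j<k}\big(h(\theta_j)-h(\theta^{j\delta})\big)-\delta X_k+O\big(\delta\langle v_k\rangle+\delta^2Q^2\big).\tag8$$
Gronwall's lemma gives $\max_{k\le\tau}|e_k|\le C(\delta X^*+\delta Q+\delta^2Q^2)$. Since $\min(1,\delta^2Q^2)\le\delta Q$, this implies $\min(\mathcal E,r)\le C\delta(X^*+Q)$.

Finally, (7) shows that $|D_k|\le C(\langle v_k\rangle+\langle v_{k-1}\rangle)$. Hence $[X]\le CQ^2$, and $\mathbb EX^*\le C\,\mathbb EQ$ by (6). ∎

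This gives a general convergence criterion.

**Theorem 5.** *Let $p\in[1,2]$. Suppose each point of $\Gamma$ has a neighborhood $O$, a norm $N$ and a number $\rho<1$ such that, whenever $\theta_{k-1}\in O$,*
$$\mathbb E_{k-1}N\big((\mathrm{Id}-\gamma\hat A_k)x\big)^p\le\rho^pN(x)^p\ \text{ for all }x,\qquad \mathbb E_{k-1}(|\hat A_k|+|\hat F_k|)^p\le C.\tag9$$
*If $p>1$, then $\mathbb E\min(\mathcal E,1)=O(\delta^{1-1/p})$. If $p=1$ and these conditional laws of $(\hat A_k,\hat F_k)$ lie in a fixed uniformly integrable family, then $\mathcal E\to0$ in probability.*

Theorem 5 of [Oll17] is contained in the case where $p=2$ and $N$ is Euclidean.

**Proof.** Decrease $r_0$ and split $[0,T]$ into finitely many intervals, so that the closed $r_0$-neighborhood of each corresponding arc lies in a single $O$. Take $r=r_0$, and replace $(M_k,f_k)$ by $0$ for $k>\tau$.

Since $\{k\le\tau\}\in\mathcal F_{k-1}$, every step contracts in the norm attached to its interval. The norm changes a bounded number of times. Therefore, for some $\rho<1$ and all $j\le k\le n$,
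$$\mathbb E_j|M_k\cdots M_{j+1}x|^p\le C\rho^{p(k-j)}|x|^p,\qquad \mathbb E|v_k|^p\le C.\tag{10}$$
The second bound follows from the first by Minkowski's inequality, applied to $v_k=\sum_jM_k\cdots M_{j+1}f_j$.

If $p>1$, then $\mathbb EQ\le(\sum_k\mathbb E\langle v_k\rangle^p)^{1/p}\le Cn^{1/p}$, and Proposition 4 concludes.

If $p=1$, we claim that the $v_k$ are uniformly integrable. The terms with $j\le k-m$ have total $L^1$ norm $O(\rho^m)$. The other $m$ terms are products of at most $m$ factors. Such products are uniformly integrable by induction: for $Y,Z\ge0$ with $Y$ measurable for $\mathcal F_{k-1}$,
$$\mathbb E[YZ;\,YZ>K^2]\le\mathbb E[Y\,\mathbb E_{k-1}Z;\,Y>K]+\mathbb E\big[Y\,\mathbb E_{k-1}[Z;\,Z>K]\big].$$
This proves the claim. For every $K$ we have $Q\le K\sqrt{n+1}+\sum_k\langle v_k\rangle\mathbf 1_{\langle v_k\rangle>K}$. Hence $\mathbb EQ=o(n)$, and Proposition 4 applies again. ∎

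The next three lemmas are compactness arguments, proved in the Appendix. The first is a version of a classical construction [Pro08].

**Lemma 6.** *Let $M=\mathrm{Id}-\gamma\hat A$ have a finite $p$-th moment.*

*(a) For each $\rho>\rho_p$, some norm satisfies $\mathbb EN(Mx)^p\le\rho^pN(x)^p$ for all $x$.*

*(b) If $\hat A$ is irreducible, some norm $N_p$ satisfies $\max_{|x|=1}N_p(x)=1$ and $\mathbb EN_p(Mx)^p=\rho_p^pN_p(x)^p$ for all $x$.*

Let $\nu_\theta$ be the law of $(\mathrm{Id}-\gamma\hat A,\gamma\hat F)$ under $\mu_\theta$. An *$\eta$-chain at $\theta$ for $W_p$* is an adapted process $x_k=M_kx_{k-1}+f_k$ in which the law of $(M_k,f_k)$ given $\mathcal F_{k-1}$ is always within $W_p$-distance $\eta$ of $\nu_\theta$.

**Lemma 7.** *Assume $(\mathrm W_1)$. Let $\mathcal K\subset\Gamma$ be a compact set of nondegenerate points at which $\Pr(|M|>1)>0$. For every $R$, there are $m,c,\eta>0$ such that every $\eta$-chain for $W_1$ at a point of $\mathcal K$, from any starting point, satisfies $\Pr(\max_{0\le k\le m}|x_k|>R)\ge c$.*

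**Lemma 8.** *Under the assumptions of Theorem 3(iii), $\alpha$ is continuous and $\alpha_*>1$. For $p\in[1,q]$, we have $\rho_p(\theta^t)<1$ if $p<\alpha(t)$, and $\rho_p(\theta^t)>1$ if $p>\alpha(t)$. Also $\rho_{\alpha(t)}(\theta^t)\le1$, with equality if $\alpha(t)<q$. The norms $N_p$ at $\theta^t$ satisfy $N_p\ge c|\cdot|$, uniformly over $t$ and $p\le\alpha(t)$.*

**Proof of Theorem 3(i).** Let $p\in[1,2]$, assume $(\mathrm W_p)$, and let $\gamma<\gamma_p^*$. By Proposition 2, $\rho_p<1$ on $\Gamma$. Lemma 6(a) provides a contracting norm at each point. By $(\mathrm W_p)$, the contraction persists nearby with a slightly larger $\rho<1$. A $W_1$-compact family of laws is uniformly integrable, so Theorem 5 applies. ∎

**Proof of Theorem 3(ii).** By Proposition 2, $\rho_1>1$ at some point $\theta^{t_0}$. Let $N=N_1$ be the norm of Lemma 6(b) at this point.

On $\{N(x)=1\}$, the variables $N(Mx)$ have mean $\rho_1$ and are dominated by $C|M|$. So we can choose first $K\ge1$, and then $s\in(0,1)$ and $\kappa>1$, such that
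$$\inf_{N(x)=1}\mathbb E\min(N(Mx),K)^s>\kappa.$$
The map $\min(\cdot,K)^s$ is $s$-Hölder. Hence, for $R$ large and $\eta$ small, every $\eta$-chain at $\theta^{t_0}$ for $W_1$ satisfies
$$\mathbb E_{k-1}\min\big(N(x_k),KN(x_{k-1})\big)^s\ge\kappa N(x_{k-1})^s\qquad\text{when }N(x_{k-1})\ge R.$$

Let $G(x)=(\min(N(x),K/\delta)^s-R^s)_+$, and let $\sigma$ be the first time at which $N(x_k)>1/\delta$. For $k\le\sigma$, the last display gives $\mathbb E_{k-1}G(x_k)\ge\kappa G(x_{k-1})$; this is trivial when $N(x_{k-1})\le R$. Thus $\kappa^{-(k\wedge\sigma)}G(x_{k\wedge\sigma})$ is a submartingale, and for every $L$
$$G(x_0)\le(K/\delta)^s\big(\Pr(\sigma\le L)+\kappa^{-L}\big).$$
Take $L=\lceil\log_\kappa(1/\delta)\rceil$. Then $\Pr(\sigma\le L)\ge c\delta^s$ whenever $N(x_0)\ge2R$. Since $\rho_1>1$ forces $\Pr(|M|>1)>0$, Lemma 7 applies. After decreasing $\eta$, we obtain $\Pr(\sigma\le L+m)\ge c\delta^s$ from every starting point.

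Choose $r>0$ and a time interval of positive length containing $t_0$, both independent of $\delta$, so that $v_k$ is an $\eta$-chain on this interval as long as $k\le\tau$. After $\tau$, continue the velocity with independent samples from $\nu_{\theta^{t_0}}$.

The interval contains at least $c/(\delta\ln(1/\delta))$ successive trials of length $L+m$. So, outside an event of probability at most $\exp(-c\delta^{s-1}/\ln(1/\delta))$, some $k\le n$ has $|v_k|>1/\delta$. If $k>\tau$, then $\mathcal E>r$. Otherwise $|\theta_k-\theta_{k-1}|>1$, and $\mathcal E\ge1/3$. ∎

The exact rate requires finer estimates. Note that $\psi_a(b)=\mathbb E\min(P,b)^2$ for a Pareto variable $P$ with $\Pr(P>u)=u^{-a}$, $u\ge1$. In particular, $\psi_a(b)/b^2$ decreases strictly from $1$ to $0$, so (4) has a unique solution. For $a\ge1$ and $1\le\beta\le b$,
$$\max(1,b^{2-a})\le\psi_a(b)\le2b,\qquad \psi_a(\beta)\ge\frac{\beta}{2b}\,\psi_a(b).\tag{11}$$
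The last inequality follows from $\psi_a(b)\le\psi_a(\beta)+2(b-\beta)\beta^{1-a}$ and the first one.

**Lemma 9.** *Make the assumptions of Theorem 3(iii), and let $L$ be large enough. Let $t\in[0,T]$ and $a=\alpha(t)$. Let $(x_k)$ be an $L^{-2}$-chain at $\theta^t$ for $W_q$, started at a point with $|x_0|\le L^{1/3}$. Then, with constants independent of $L$, $t$ and the chain:*

*(a) $\sum_{k<L}\Pr(\langle x_k\rangle>u)\le CLu^{-a}$ for all $u\ge1$.*

*(b) $\mathbb E\min\big(\sum_{k<L}\langle x_k\rangle^2,\beta^2\big)\ge cL\psi_a(\beta)$ for $L\le\beta\le e^{\sqrt L}$.*

**Proof.** Put $\eta=L^{-2}$ and $s=(a+1)/2$. Then $a-1\le s$ and $(\alpha_*-1)/2\le a-s\le1$. Let $U=N_a^a$ and $V=N_s^s$. By Lemma 8,
$$c|x|^a\le U(x)\le|x|^a,\qquad c|x|^s\le V(x)\le|x|^s.$$
By log-convexity, $\rho_s^s\le(\rho_1\rho_a^a)^{1/2}\le(\max_\Gamma\rho_1)^{1/2}<1$.

Write $x=x_{k-1}$. Coupling with $\nu_{\theta^t}$ represents the conditional law of $x_k$ as that of $Mx+y$, where $\|y\|_{L^q}\le C(\eta|x|+1)$. For $p\in\{a,s\}$ we have $|N_p(Mx+y)^p-N_p(Mx)^p|\le p|y|(|Mx|+|y|)^{p-1}$. By Hölder's inequality, the expectation of this bound is at most $C(\eta\langle x\rangle^p+\langle x\rangle^{p-1})$. Thus, for a fixed $\rho<1$ and large $L$,
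$$\mathbb E_{k-1}V(x_k)\le\rho V(x)+C,\qquad\big|\mathbb E_{k-1}U(x_k)-\rho_a^aU(x)\big|\le C\eta\langle x\rangle^a+C\langle x\rangle^s.\tag{12}$$

The first inequality gives $\mathbb EV(x_k)\le\rho^kL+C$. Summing the second, the finite number $\Lambda=\max_{k\le L}\mathbb E\langle x_k\rangle^a$ satisfies $\Lambda\le CL+C\eta L\Lambda$, so $\Lambda\le CL$. Consequently,
$$\sum_{k<L}\mathbb E\langle x_k\rangle^s\le CL,\qquad\eta\sum_{k<L}\mathbb E\langle x_k\rangle^a\le C.\tag{13}$$

*Proof of (a).* We may take $u$ larger than any fixed constant. Let
$$\Phi=\min(U,u^{a-s}V),\qquad \Omega=\{x\ne0:u^{a-s}V(x)\le U(x)\}.$$
Then $\{|x|\ge Cu\}\subset\Omega\subset\{|x|\ge cu\}$. Use the first inequality of (12) on $\Omega$ and the second one outside it. This gives
$$\mathbb E_{k-1}\Phi(x_k)\le\Phi(x)-cu^a\mathbf 1_\Omega(x)+C\eta\langle x\rangle^a+C\langle x\rangle^s.$$
Sum over $k$, using (13) and $\Phi(x_0)\le L$. We get $u^a\sum_{k<L}\Pr(|x_k|\ge Cu)\le CL$, which implies (a).

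*Proof of (b).* If $a>(2+q)/2$, then $\psi_a$ is bounded, and the claim follows from $\langle x_k\rangle\ge1$. So let $t$ lie in the compact set where $a\le(2+q)/2$. There $\rho_a=1$ and $\rho_q>1$, so Lemma 7 is available.

Let $H=(U-KV)_+$ for a large constant $K$. If $H(x)>0$, then $|x|\ge cK$. For such $x$, the gain $K((1-\rho)V(x)-C)$ in (12) exceeds the loss $C\langle x\rangle^s$. Hence, for all $x$,
$$\mathbb E_{k-1}H(x_k)\ge H(x)-C\eta\langle x\rangle^a.\tag{14}$$
Using the bound on $\mathbb EV(x_j)$, fix $K$ so large that also $\Pr(H(x_j)>0)\le1/4$ for $j\ge L/4$. Outside a fixed ball, $H\ge1$. By Lemma 7, there is $m$ such that, from any point, the chain reaches $\{H\ge1\}$ within $m$ steps with probability at least $c$.

Set $S_j=\sum_{k\le j}\min(\langle x_k\rangle,\beta)^2$. The variable in (b) is $Y=\min(S_{L-1},\beta^2)$. Let $\sigma$ be the first multiple of $m$ below $L$ at which $S_\sigma\ge\beta^2$, with $\sigma=\infty$ if there is none. Then
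$$\beta^2\Pr(\sigma<\infty)\le\mathbb EY,\qquad S_{\sigma\wedge(L-1)}\le(m+1)Y.\tag{15}$$
If $\Pr(\sigma<\infty)\ge1/2$, then (b) follows from (11) and $\beta\ge L$. Assume the contrary.

For $u\in[1,\beta]$, consider
$$Z_k=\min(H(x_k),u^a)+C\sum_{j<k}\Big(\eta\langle x_j\rangle^a+u^a\min(1,\langle x_j\rangle/u)^q\Big).$$
For $C$ large enough, this is a submartingale. When $\langle x_{k-1}\rangle>u$, its increment is nonnegative. When $\langle x_{k-1}\rangle\le u$, combine (14) with
$$\min(H(x_k),u^a)\ge H(x_k)-u^{a-q}|x_k|^q,\qquad\mathbb E_{k-1}|x_k|^q\le C\langle x_{k-1}\rangle^q.$$

On $\{H(x_j)=0\}$, optional stopping at the next visit to $\{H\ge1\}$ gives $\mathbb E_jZ_{j+m}\ge Z_j+c$. For each multiple $j$ of $m$ in $[L/4,L/2)$, the event $\{\sigma>j,\ H(x_j)=0\}$ has probability at least $1/4$. Adding these gains shows that $\mathbb EZ_{\sigma\wedge L'}\ge cL$ for every multiple $L'$ of $m$ in $[L/2,L)$.

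By (a), $\sum_{k<L}\mathbb E\min(|x_k|,u)^a\le CL(1+\ln u)\le CL^{3/2}$. So one such $L'$ satisfies $\mathbb E\min(H(x_{L'}),u^a)\le C\sqrt L$. Together with (13), this gives
$$cL\le u^a\Pr(\sigma<\infty)+C\sqrt L+Cu^a\,\mathbb E\sum_{k<\sigma\wedge L}\min(1,\langle x_k\rangle/u)^q.$$
Absorb $C\sqrt L$ on the left, multiply by $u^{1-a}$, and integrate over $[1,\beta]$. Since $q>2$, we have $\int_1^\beta u\min(1,z/u)^q\,du\le C\min(z,\beta)^2$ for $z\ge1$. By (15), therefore,
$$cL\int_1^\beta u^{1-a}\,du\le\beta^2\Pr(\sigma<\infty)+C\,\mathbb ES_{\sigma\wedge(L-1)}\le C\,\mathbb EY.$$
As $\beta\ge2$, the integral is at least $c\psi_a(\beta)$. ∎

**Proof of Theorem 3(iii).** Fix $p$ with $1<p<\min(\alpha_*,2)$. Then $1\le\psi_{\alpha(t)}(b)\le Cb^{2-p}$, so $c\delta^{-1/2}\le b\le C\delta^{-1/p}$. Choose
$$r=\sqrt{\delta b},\qquad L=\lceil\ln^2(1/\delta)\rceil.$$

Let $\bar v$ equal $v$ up to time $\tau$. Afterwards, continue it with independent samples, drawn at step $k$ from $\mu_{\theta^t}$ with $t=(k-1)\delta\wedge T$. Set $\bar Q^2=\sum_{k\le n}\langle\bar v_k\rangle^2$. Then $Q\le\bar Q$, with equality if $\tau=n$.

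Since $\rho_p<1$ on $\Gamma$, the proof of (10) applies to $\bar v$. By Hölder continuity, whenever $|t-k\delta|\le3L\delta$, the conditional law of the coefficients at step $k$ is within $W_q$-distance $O(\delta^c)\le(2L)^{-2}$ of $\nu_{\theta^t}$. So Lemma 9 applies on stretches of length $L$ or $2L$.

Let $I=\lfloor n/L\rfloor$, and for $i\le I$ let block $i$ consist of the indices $k\le n$ in $[iL,(i+1)L)$. For $i<I$, choose $t_i\in[iL\delta,(i+1)L\delta]$ at which $\psi_{\alpha(t)}(b)$ equals its average over that interval. Put $t_I=T$ and
$$\pi_i=L\,\psi_{\alpha(t_i)}(b)/b^2.$$
By (4) and (11), $\sum_{i<I}\pi_i\to1$ and $\pi_I\to0$.

*Step 1: the upper bound.* For $k$ in block $i$, let $x_k$ solve the same recursion as $\bar v_k$, but restarted from $0$ at time $\max(i-1,0)L$. By (10), $\|\bar v_k-x_k\|_{L^p}\le C\rho^L=o(1/n)$. Integrating Lemma 9(a) at $t_i$, and using (11), gives
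$$\sum_{\text{block }i}\mathbb E\min(\langle x_k\rangle,b)^2\le C\pi_ib^2,\qquad\sum_{\text{block }i}\mathbb E(\langle x_k\rangle-b)_+^p\le CLb^{p-\alpha(t_i)}\le C\pi_ib^p.$$
Moreover,
$$\bar Q\le\Big(\sum_k\min(\langle x_k\rangle,b)^2\Big)^{1/2}+\Big(\sum_k(\langle x_k\rangle-b)_+^p\Big)^{1/p}+\sum_k|\bar v_k-x_k|.$$
Hence
$$\mathbb E\bar Q^p\le Cb^p.\tag{16}$$
Proposition 4 now gives $\mathbb E\min(\mathcal E,r)\le C\delta b$. Since $\delta b/r\to0$, we conclude that $\limsup\Pr(\mathcal E>K\delta b)\le C/K$ and $\Pr(\tau<n)\to0$.

*Step 2: a lower bound on $\bar Q$.* Fix $\varepsilon\in(0,1)$ and let $\beta=\varepsilon b$. For small $\delta$ we have $L\le\beta\le e^{\sqrt L}$. For $i<I$, put
$$Y_i=\min\Big(\beta^{-2}\sum_{\text{block }i}\langle\bar v_k\rangle^2,\,1\Big),\qquad\chi_i=\mathbf 1\{|\bar v_{iL}|\le L^{1/3}\}.$$
Lemma 9(b) and (11) give $\mathbb E_{iL}Y_i\ge c\pi_i\chi_i/\varepsilon$. As $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning yields
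$$\mathbb E\exp\sum_{i<I}\big(c\pi_i\chi_i/\varepsilon-Y_i\big)\le1.$$
By (10), $\Pr(\chi_i=0)\le CL^{-1/3}$, so $\sum_{i<I}\pi_i\chi_i\to1$ in probability. On $\{\bar Q\le\beta\}$ we have $\sum_iY_i\le1$. Markov's inequality therefore gives
$$\limsup_{\delta\to0}\Pr(\bar Q\le\varepsilon b)\le e^{1-c/\varepsilon}.\tag{17}$$

*Step 3: from velocities to the martingale.* We use the notation of Proposition 4, and show that, with probability tending to $1$,
$$\tau=n\quad\text{and}\quad Q^2\le C[X].\tag{18}$$

Let $w_k=v_{k-1}-h_k$. The quantity $\mathbb E_{k-1}\min(1,|w_k|^2+|D_k|^2)$ is a continuous function of $(\theta_{k-1},w_k,\omega)$, equal to $1$ for $|w_k|\ge1$. It is positive when $\theta_{k-1}\in\Gamma$ and $\omega=1$. Indeed, if $w_k=0$ there, then $D_k=\gamma(\hat F_k-\hat A_kh(\theta_{k-1}))$, which is not almost surely zero. By compactness, the quantity is at least $c$ for $k\le\tau$ and small $\delta$.

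Write $\|\cdot\|$ for the $\ell^2$ norm over $1\le k\le n$. Chebyshev's inequality for martingales with bounded increments shows that, with probability tending to $1$, we have $\tau=n$ and $\|w\|+\|D\|\ge c\sqrt n$. We work on this event.

By (7),
$$w_{k+1}=(\mathrm{Id}-B_k)w_k+D_k+O(\delta|v_k|).$$
Also $|\mathrm{Id}-B_k|\le1-c$, because $|\mathrm{Id}-\gamma A|\le\rho_1<1$ on $\Gamma$. Thus $\|w\|\le C(1+\|D\|+\delta Q)$. Using (7) once more,
$$Q\le C(\sqrt n+\|w\|+\|D\|)\le C(\|w\|+\|D\|)\le C(1+\|D\|+\delta Q).$$
Since $Q\ge\sqrt n$, the terms $1$ and $\delta Q$ can be absorbed on the left. As $\|D\|^2\le C[X]$, this proves (18).

*Step 4: the lower bound on $\mathcal E$.* On $\{\mathcal E\le\varepsilon\delta b\}$ we have $\tau=n$ and $|v_k|\le2\varepsilon b+C$. So (8) gives $X^*\le C(\varepsilon b+1+\delta Q^2)$. By (16), $(1+\delta Q^2)/b\to0$ in probability. Up to an event of vanishing probability, $\mathcal E\le\varepsilon\delta b$ therefore implies $X^*\le C\varepsilon b$.

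Since $\mathbb EX^*\le Cb$, the last inequality of (6) gives
$$\Pr\big(X^*\le C\varepsilon b,\ [X]>\sqrt\varepsilon\,b^2\big)\le C\sqrt\varepsilon.$$
If instead $[X]\le\sqrt\varepsilon\,b^2$ and (18) holds, then $\bar Q\le C\varepsilon^{1/4}b$. By (17), for small $\varepsilon$,
$$\limsup_{\delta\to0}\Pr(\mathcal E\le\varepsilon\delta b)\le C\sqrt\varepsilon+e^{1-c\varepsilon^{-1/4}}\le C\sqrt\varepsilon.$$
With Step 1, this proves the two-sided bound.

*Step 5: the final time.* Suppose that $h$ is $C^1$, and let $h'_j$ be its Jacobian at $\theta^{j\delta}$. On $\{\tau=n\}$, equation (8) becomes
$$e_k=-\delta\sum_{j<k}h'_je_j-\delta X_k+\xi_k,\qquad|\xi_k|\le C\delta\langle v_k\rangle+C\delta^2Q^2+o(\mathcal E).$$
The matrices $P_k=(\mathrm{Id}-\delta h'_{n-1})\cdots(\mathrm{Id}-\delta h'_k)$ are deterministic and bounded, with bounded inverses. Let $\tilde X_k=\sum_{j\le k}P_j(X_j-X_{j-1})$. Solving the linear recursion gives
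$$e_n=-\delta\tilde X_n+O\Big(|\xi_n|+\delta\sum_{k<n}|\xi_k|\Big).$$
By (10), (16) and Step 1, the remainder is $o(\delta b)$ in probability.

The martingale $\tilde X$ satisfies $c[X]\le[\tilde X]\le CQ^2$. The first inequality of (6), with (16), gives $\mathbb E|\tilde X_n|^p\le Cb^p$. The second, with (17) and (18), gives $\mathbb E|\tilde X_n|\ge cb$. By the Paley–Zygmund inequality, $\Pr(|\tilde X_n|\ge cb)\ge c$. Since $\theta^{n\delta}-\theta^T=O(\delta)$, the last claim follows. ∎

## A. Additional proofs

**Proof of Lemma 6.** For $\rho>\rho_p$, the series $N^{(\rho)}(x)^p=\sum_{m\ge0}\rho^{-mp}\,\mathbb E|\Pi_mx|^p$ defines a norm. It satisfies
$$\mathbb EN^{(\rho)}(Mx)^p=\rho^p\big(N^{(\rho)}(x)^p-|x|^p\big),$$
which proves (a).

Let $K_\rho\ge1$ be the maximum of this norm on the unit sphere. As $\rho\downarrow\rho_p$, we have $\rho/K_\rho\to0$. This is clear if $\rho_p=0$. Otherwise $K_\rho\to\infty$, because $\mathbb E|\Pi_m|^p\ge\rho_p^{mp}$.

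The functions $N^{(\rho)}/K_\rho$ are $1$-Lipschitz, so a subsequence converges to a seminorm with maximum $1$ on the sphere. By dominated convergence, the limit satisfies the identity in (b). Its kernel is a proper, almost surely invariant subspace, and hence is $\{0\}$. ∎

**Proof of Proposition 2.** As $\gamma\to0$, the quantity $\gamma^{-1}(|x-\gamma\hat Ax|^p-1)$ tends to $-p\,x^\top\hat Ax$, uniformly on the unit sphere. It is dominated by $C(1+|\hat A|)^p$. So $\rho_p<1$ for small $\gamma$. For large $\gamma$, we have $\rho_p\ge|\mathrm{Id}-\gamma A|>1$. It remains to show that
$$\rho_p(\gamma)\le1\ \text{ and }\ 0<\gamma'<\gamma\quad\Longrightarrow\quad\rho_p(\gamma')<1.$$

By symmetry, the orthogonal complement of an invariant subspace is invariant. Thus $\mathbb R^d$ splits into irreducible subspaces that do not depend on $\gamma$, and $\rho_p$ is the maximum over these. We may therefore assume irreducibility.

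Let $N$ be the norm of Lemma 6(b) at $\gamma$. By convexity in $s$, we have $\mathbb EN(x-s\hat Ax)^p\le N(x)^p$ for all $s\in[0,\gamma]$. With independent copies $\hat A_j$, define on $[0,\gamma]^m$
$$G_x(s_1,\dots,s_m)=\mathbb EN\big((\mathrm{Id}-s_m\hat A_m)\cdots(\mathrm{Id}-s_1\hat A_1)x\big)^p.$$
This function is convex in each variable, and is at most $N(x)^p$.

Choose $\gamma''\in(0,\gamma)$ with $\rho_p(\gamma'')<1$. Then choose $m$ so that $G_x(\gamma'',\dots,\gamma'')<N(x)^p$ for all $x\ne0$. If $\rho_p(\gamma')\ge1$, compactness of the sphere provides $x\ne0$ with $G_x(\gamma',\dots,\gamma')=N(x)^p$. So $G_x$ attains its maximum at an interior point of the cube. Varying one coordinate at a time shows that $G_x$ is constant, which contradicts the choice of $m$. ∎

**Proof of Lemma 7.** Fix $\theta\in\mathcal K$ and $x$. Let $\mathcal O$ consist of $x$ and its images under finite compositions of the affine maps in the support of $\nu_\theta$.

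A common fixed point of these maps would solve $\hat Ax=\hat F$ almost surely. It would then equal $h(\theta)$, contrary to nondegeneracy. Hence $\mathcal O-\mathcal O$ spans a nonzero invariant subspace, which must be $\mathbb R^d$. Some matrix $M$ in the support is symmetric with an eigenvalue of modulus greater than $1$. So $M^j(y-y')$ is unbounded for some $y,y'\in\mathcal O$, and $\mathcal O$ is unbounded.

Thus a finite composition sends $x$ outside the closed ball of radius $R$. This remains true when $x$ and each of the maps vary in small open neighborhoods. The neighborhoods of the maps have mass bounded below under all laws close enough to $\nu_\theta$. This proves the claim locally in $(\theta,x)$. Compactness of $\mathcal K\times\{|x|\le R\}$ completes the proof. ∎

**Proof of Lemma 8.** Consider the triples $(t,p,N)$ in which $t\in[0,T]$, $p\in[1,q]$, and $N$ is a seminorm with maximum $1$ on the unit sphere, satisfying $\mathbb EN(Mx)^p\le N(x)^p$ at $\theta^t$ for all $x$. By $(\mathrm W_q)$ and the Arzelà–Ascoli theorem, they form a compact set. Each such $N$ is a norm by irreducibility. Hence $N\ge c|\cdot|$ uniformly.

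By Lemma 6(b), the projection of this set is $\{(t,p):\rho_p(\theta^t)\le1\}$, which is therefore closed. Since $\rho_1<1$, log-convexity shows that $\rho_p\le1$ implies $\rho_{p'}<1$ for $1\le p'<p$. So this closed set equals $\{(t,p):p\le\alpha(t)\}$, and $\alpha$ is upper semicontinuous.

On the other hand, $\{(t,p):\rho_p(\theta^t)<1\}$ is open in $[0,T]\times[1,q]$ by (3). Hence $\alpha$ is lower semicontinuous and greater than $1$, and $\rho_{\alpha(t)}(\theta^t)=1$ whenever $\alpha(t)<q$. ∎

**Proof of the last inequality in (6).** Set $X_{n+1}=X_n$. Let $\sigma$ be the first $k$ with $|X_k|>\lambda$, or $n+1$ if there is none. Expanding $|X_{\sigma-1}|^2$ gives
$$\sum_{k<\sigma}|X_k-X_{k-1}|^2+|X_{\sigma-1}|^2=2X_{\sigma-1}\cdot X_\sigma-2\sum_{k\le\sigma}X_{k-1}\cdot(X_k-X_{k-1}).$$
The last sum is centered, and $X_{\sigma-1}\cdot X_\sigma\le\lambda X^*$. On $\{X^*\le\lambda\}$, the first sum equals $[X]$. Taking expectations gives the claim. ∎

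## References

[Ama98] S. Amari. Natural gradient works efficiently in learning. *Neural Computation* 10, 1998.

[BM13] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NIPS*, 2013.

[Bur73] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability* 1, 1973.

[DB15] A. Défossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

[DM24] E. Damek and S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868, 2024.

[GGL15] Z. Gao, Y. Guivarc'h and É. Le Page. Stable laws and spectral gap properties for affine random walks. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 2015. arXiv:1108.3146.

[Gol91] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1, 1991.

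[GSZ21] M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021. arXiv:2006.04740.

[HLLZ24] Y. Han, X. Li, J. Liang and Z. Zhang. Decoupled functional central limit theorems for two-time-scale stochastic approximation. arXiv:2412.17070, 2024.

[HM21] L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.

[Kes73] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 1973.

[KY03] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition. Springer, 2003.

[LBG26] D. R. Lamouri, D. Baudry and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.

[MP06] A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Annals of Applied Probability* 16, 2006.

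[Oll17] Y. Ollivier. True asymptotic natural gradient optimization. arXiv:1712.08449, 2017.

[Pro08] V. Yu. Protasov. Extremal $L_p$-norms of linear operators and self-similar functions. *Linear Algebra and its Applications* 428, 2008.

[SXX22] X. Sun, L. Xie and Y. Xie. Strong and weak convergence rates for slow–fast stochastic differential equations driven by $\alpha$-stable process. *Bernoulli* 28, 2022.
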